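# The Exact Exchange Rate between a Noisy Pairwise Judge and a Perfect Verifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much test-time compute a large language model (LLM) loses when a perfect verifier is replaced by noisy pairwise judgments. The judge prefers the better of two solutions with probability at least $q>1/2$, and may behave arbitrarily on solutions of equal quality. We prove that on hard problems, $T$ calls for generation and comparison are worth $(\kappa(q)+o(1))T$ generations with a free, perfect verifier, in the minimax sense. The constant has an explicit variational formula, with $\kappa(1)=1/2$ and $\kappa(q)\sim(2q-1)^2$ for weak judges. The same rate governs independent sampling and iterative refinement through any number of stages, so judging errors need not compound with the horizon. It is attained by combining a checkpointed knockout with a Swiss-style tournament, and no adaptive algorithm exceeds it. On problems of any difficulty, the checkpointed knockout alone has overhead $O((2q-1)^{-2})$.

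## 1 Introduction

Test-time scaling is best understood when a verifier is available. One can then sample until a solution passes [1, 2], or repeatedly revise a draft and keep each improvement [3, 4]. Many tasks have no verifier, and the model must judge its own work. Chen, Pan, Li, Ding and Zhou [5] showed that this can suffice: a generator that is sometimes right and a pairwise judge that beats chance can be amplified to any success probability below one. They left open how to find the smallest sufficient budget, and how to combine their tournaments with other forms of scaling.

**Goal of this work.** We seek the exact price of having no verifier. We allow a problem to require $S\ge1$ successive improvements, which a generation achieves with probabilities at least $p_0,\dots,p_{S-1}$. The setting of [5] is $S=1$. Let $F(t)$ be the optimal worst-case failure probability after $t$ generations with a free, perfect verifier. Let $\delta^*(T)$ be the same quantity for $T$ calls in total, when the only feedback comes from a pairwise judge of accuracy $q$. Section 2 gives the formal model.

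**Definition 1.1.** Accuracy $q$ has *exchange rate* $\kappa$ if, for every $\varepsilon>0$, there is $\bar p>0$ such that
$$F\big((\kappa+\varepsilon)T\big)-\varepsilon\;\le\;\delta^*(T)\;\le\;F\big((\kappa-\varepsilon)T\big)+\varepsilon$$
for all horizons $S$, all budgets $T$, and all $p_0,\dots,p_{S-1}\le\bar p$.

An exchange rate says that the two scaling curves coincide after one rescaling of compute.

**Limitations of existing methods.** Write $\gamma=q-1/2$, and $p=p_0$ when $S=1$. For failure probability $\delta$, the knockout guarantee of [5] uses $N\asymp p^{-1}\log(1/\delta)$ candidates and order $\gamma^{-2}\log(\delta^{-1}\log N)$ comparisons per candidate. This overhead is unbounded. Noisy selection algorithms [6, 7] give a constant overhead for independent sampling, but they do not identify the constant and they need all candidates in advance. Under refinement, one wrong verdict can discard all earlier progress and spoil every later candidate. The usual remedy, repeating each comparison, costs a factor logarithmic in the length of the run [8].

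**Main contributions.** Give a record of $w$ wins and $l$ losses the score
$$L(w,l)=(2q)^w(2-2q)^l,\qquad\text{with }0^0=1.$$
Under $\mathbb P_u$, a player wins each game independently with probability $u$. Let $L_t$ be the score after $t$ games. For $0<a<1$, put
$$\tau_a=\min\{t:L_t\le a\},\qquad \rho_a=\mathbb P_q(\tau_a=\infty),\qquad m_a=\mathbb E_{1/2}\,\tau_a .$$

**Main Theorem.** *Every accuracy $q\in(1/2,1]$ has an exchange rate, namely*
$$\kappa(q)=\sup_{0<a<1}\frac{\rho_a}{1+m_a/2}.$$

The proof has three parts.

1. A *checkpointed knockout* protects an arbitrarily long refinement process at constant cost per step (Theorem 2.2).
2. A *Swiss-style tournament* extracts rare improvements at rate $\kappa(q)$, however the judge orders the other candidates (Theorems 3.1 and 3.2).
3. A *lower bound* shows that no allocation of generations and comparisons does better (Theorem 4.1).

The algorithms need neither $S$ nor the $p_s$, and the budget need not be fixed in advance.

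## 2 A checkpointed knockout-style algorithm

The algorithm calls a routine $\mathrm{Propose}(y)$, which tries to improve a solution $y$, a total of $N$ times. At the end of each dyadic block of proposals, the current solution plays a match against the solution with which that block began. Longer blocks end with longer matches.

Let $\mathrm{Match}(y,z,K)$ compare $y$ and $z$ a total of $K$ times and return the majority winner, breaking ties arbitrarily. For a parameter $0<\eta\le1/2$, set
$$J=\lceil\log_2N\rceil,\qquad K_j=\Big\lceil\frac1{2\gamma^2}\Big(\frac{2^j}{(j+1)^2}+\log\frac{2^{j+4}}\eta\Big)\Big\rceil .$$

> **Algorithm 1.** Given an initial draft $y_0$, output $\mathrm{Climb}_J(y_0)$, where $\mathrm{Climb}_j(y)$ is defined as follows.
> 1. If $N$ proposals have already been made, return $y$.
> 2. If $j=0$, let $z=\mathrm{Propose}(y)$. Otherwise let $z=\mathrm{Climb}_{j-1}(\mathrm{Climb}_{j-1}(y))$.
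> 3. Return $\mathrm{Match}(y,z,K_j)$.

**Formal notations.** Each solution has a hidden *level* in $\{-1,0,\dots,S\}$, and is correct exactly when its level is $S$. Level $-1$ represents solutions that may be beyond repair. The draft $y_0$ has level at least $0$. There are two kinds of LLM call, each of unit cost: $\mathrm{Gen}(y)$ produces a solution from $y$, and $\mathrm{Comp}(y,z)$ names a winner. Algorithms may be adaptive and randomized, but they learn about solutions only through verdicts. Both algorithms of [5] are of this kind.

### 2.1 Analysis of success probability

**Assumption 2.1.** Conditionally on everything that precedes a call, including the levels of existing solutions:

1. If $y$ has level $s\in\{0,\dots,S-1\}$, then $\mathrm{Gen}(y)$ has a higher level with probability at least $p_s>0$.
2. If $y$ and $z$ have different levels, then $\mathrm{Comp}(y,z)$ names the higher one with probability at least $q$.

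A failed revision may be arbitrarily bad, verdicts within a level may be cyclic, and calls may depend on the history. The knockout assumption of [5] is the case where $S=1$, calls are independent, and $\mathrm{Gen}$ ignores its input. There, one extra call supplies $y_0$.

We define $\delta^*(T)$ as the infimum, over algorithms making at most $T$ calls, of the worst failure probability under Assumption 2.1.

For a vector $r=(r_0,\dots,r_{S-1})$, let $G(r)$ be a sum of independent geometric variables on $\{1,2,\dots\}$ with these parameters. Put
$$F_r(t)=\mathbb P(G(r)>t),\qquad F=F_{(p_0,\dots,p_{S-1})}.$$
This is the benchmark of Section 1. If a verifier reveals levels, then always revising the best solution fails with probability at most $F(t)$. Nothing does better when $\mathrm{Gen}$ moves from level $s$ to $s+1$ with probability exactly $p_s$ and otherwise stays at $s$.

**Theorem 2.2.** *Suppose that the judge satisfies Assumption 2.1. Suppose also that, given the past, $\mathrm{Propose}$ improves an input of level $s\in\{0,\dots,S-1\}$ with probability at least $r_s$. Then Algorithm 1 satisfies*
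$$\mathbb P(\text{failure})\le F_r\big((1-\eta)N\big)+\exp\Big(-\frac{\eta N}{4(J+1)^2}\Big),$$
*and its matches use at most $2N\gamma^{-2}\log(128/\eta)$ comparisons.*

The proof is in Appendix B.2. The effect of a wrong match is contained by the next reliable checkpoint above it. The wasted work can be charged to the wrong matches, at twice the block length for each.

### 2.2 Analysis of computational efficiency

Take $\mathrm{Propose}=\mathrm{Gen}$ and $\eta=1/2$. Since $1+2\gamma^{-2}\log256\le12\gamma^{-2}$, we obtain a guarantee with no restriction on the $p_s$.

**Corollary 2.3.** *Under Assumption 2.1, at most $12N/\gamma^2$ calls give failure probability at most $F(N/2)+\exp(-N/(8(J+1)^2))$.*

By Markov's inequality, $O(\gamma^{-2}\sum_s1/p_s)$ calls therefore give success probability $0.99$, with an absolute implied constant.

The algorithm can also be run without knowing $N$. The calls up to the $N$-th proposal are the same for every larger budget. Stopping there requires only the $J+1$ pending matches, which cost $O(N/\log^2N)$ calls for fixed $q$ and $\eta$.

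## 3 A Swiss-style algorithm

On hard problems, almost every generation fails to improve its input. The exact rate depends on how cheaply these failures can be discarded.

**The proposed algorithm.** Fix $a\in(0,1)$ and $n\ge2$.

> **Algorithm 2.** Start with $n$ active candidates. Repeat steps 1–3 until none is active.
> 1. Group the active candidates by their number of wins. From each group of odd size, move one candidate to a list of finalists.
> 2. Pair the remaining candidates within their groups, and compare each pair once.
> 3. Eliminate each active candidate whose record has $L(w,l)\le a$.
>
> Then scan the $k$ finalists, keeping the winner of each successive match of length $\lceil\log(nk)/(2\gamma^2)\rceil$. Return the last winner.

In each group, exactly half of the paired candidates win. The population of records therefore follows fair coin tossing, up to rounding, for every possible judge. This fixes the cost, while a best candidate still drifts upward.

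**Analysis of success probability.**

**Theorem 3.1.** *For any $n$ candidates and any judge satisfying Assumption 2.1, Algorithm 2 returns a candidate of the highest level present with probability at least $(1-1/n)\rho_a$. It always uses at most $nm_a/2+O(\log^3n)$ comparisons, where the implied constant depends only on $q$ and $a$.*

Each candidate thus costs one generation and about $m_a/2$ comparisons, and an improvement is retained with probability about $\rho_a$ or more. This explains the formula for $\kappa=\kappa(q)$.

Our *combined algorithm* is Algorithm 1 with the following $\mathrm{Propose}(y)$: call $\mathrm{Gen}(y)$ a total of $n$ times, and apply Algorithm 2 to the results.

**Theorem 3.2.** *Fix $q$ and $0<\varepsilon<\kappa$. There are parameters $a,n,\eta$ and constants $\bar p,c,T_0>0$, depending only on $q$ and $\varepsilon$, with the following property. Under Assumption 2.1 with all $p_s\le\bar p$, the combined algorithm with budget $T$ satisfies*
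$$\mathbb P(\text{failure})\le F\big((\kappa-\varepsilon)T\big)+\varepsilon .$$
*If $S=1$ and $T\ge T_0$, it also satisfies*
$$\mathbb P(\text{failure})\le e^{-(\kappa-\varepsilon)pT}+e^{-cT/\log^2T}.\tag{1}$$

**Proposition 3.3.** *We have $\kappa(1)=1/2$. For $q<1$, let $I=-\log(1-4\gamma^2)$. Then*
$$0<\kappa(q)\le \frac{I}{1+I},\qquad\text{and}\qquad \kappa(q)=4\gamma^2\big(1+O(\sqrt\gamma)\big)\ \text{ as }\gamma\to0.$$

These results are proved in Appendices B.3 and B.4.

## 4 A matching lower bound

The next theorem applies even to algorithms that know $S$, $q$ and every $p_s$.

**Theorem 4.1.** *For every $q$ and $\varepsilon>0$, there is $\bar p>0$ such that*
$$\delta^*(T)\ge F\big((\kappa+\varepsilon)T\big)-\varepsilon$$
*for all $S$ and $T$, whenever all $p_s\le\bar p$. Moreover, for $S=1$ and $p\le1/16$,*
$$\delta^*(T)\ge(1-\sqrt p)\exp\big(-(\kappa+C'p^{1/4})pT\big),\tag{2}$$
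*where $C'$ depends only on $q$. The instance giving (2) has i.i.d. candidates and independent verdicts, as in [5].*

The proof is in Appendix B.5. Theorems 3.2 and 4.1 together give the Main Theorem. They also give the optimal scaling law in the original model of [5].

**Corollary 4.2.** *Let $S=1$ and fix $q$.*

*(a) As $p\to0$, uniformly over $e^{-1/p}\le\delta\le1/2$, the smallest budget that guarantees failure probability at most $\delta$ is*
$$(1+o(1))\,\frac{\log(1/\delta)}{\kappa(q)\,p}.$$

*(b) Suppose that $p$ varies over a benchmark, with $\mathbb P(p\le x)\sim Ax^\alpha$ as $x\to0$ for some $A,\alpha>0$. Then, as $T\to\infty$,*
$$\mathbb E\,\delta^*(T)\sim A\,\Gamma(\alpha+1)\,(\kappa(q)T)^{-\alpha}.$$
*For each $\varepsilon>0$, an algorithm that is not told $p$ is asymptotically within a factor $1+\varepsilon$ of this.*

With a perfect verifier, the curve in (b) is $A\,\Gamma(\alpha+1)T^{-\alpha}$ [9]. Removing the verifier thus preserves the exponent of the power law and multiplies its prefactor by $\kappa^{-\alpha}$.

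## 5 Related works

The generator–judge model is due to [5]. Knockouts with growing match lengths, and backtracking against noise, appear in Feige et al. [6]. Leucci and Liu [7] study selection from the best fraction of a totally ordered set, and the order $p^{-1}\log(1/\delta)$ in Corollary 4.2(a) is essentially theirs. Zhu et al. [10] find the sharp constant for computing the maximum of $n$ distinct values as $\delta\to0$, when every comparison has the same error probability. In our problem, candidates must be paid for and may depend on earlier verdicts, and most comparisons may be between equals.

Our elimination rule is Wald's sequential probability ratio test [11]. Chandrasekaran and Karp [12] prove that a likelihood-ratio strategy is optimal for finding a heavy coin among coins of two known biases. That is the closest precedent for the formula for $\kappa$. A pairwise judge supplies neither known biases nor separate coins. Swiss pairing and Lemma B.2 address these two differences. Swiss tournaments have performed well in simulations [13] and in LLM self-verification [14], and our results give a sense in which a Swiss design is optimal.

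The first part of Assumption 2.1 is the fitness-level condition from evolutionary computation; see [15]. Resampling with logarithmic overhead is analyzed in [8]. The idea of checking progress at growing scales with growing reliability comes from interactive coding [16]. There a check tests whether transcripts agree, whereas our checks only compare two solutions and never certify either.

## 6 Limitations and future work

The rate is exact in the limit of small $p_s$ with $q$ fixed. For larger $p_s$, we prove only the upper bounds of Section 2. The algorithms need a lower bound on the judge's accuracy, and Assumption 2.1 excludes judges that systematically prefer a worse solution. We report no experiments.

For general $(p_s)$, the hard instance uses a generator that depends on the history. Remark B.3 shows that $\kappa$ is also tight for memoryless generators on certain arbitrarily long problems. The exact rate for memoryless generators with an arbitrary sequence $(p_s)$ remains open.

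## Structure of the appendix

Appendix A applies the algorithms to workflows and to population-based search. Appendix B contains the proofs of the results above.

## A Discussions: workflows and populations

**Multi-step workflows.** Give a partial solution level $s$ if it consists of $s$ correct steps, and level $-1$ if it contains an error. Let $\mathrm{Gen}$ append a step, which is correct with probability at least $p$. Corollary 2.3 then completes $S$ steps with probability $0.99$ using $O(S/(p\gamma^2))$ calls. The workflow bound in [5] grows as $S\log^2S$. The assumptions differ, however: our judge must also compare partial solutions of different lengths.

**Population-based search.** Suppose that solutions have real-valued qualities, and that the judge has accuracy $q$ on unequal qualities. The generator reads a pool of $k$ solutions. The level of a set of solutions is a coordinatewise nondecreasing function of its $k$ best qualities in sorted order. Assume that adding a generated solution to a pool of level $s$ raises its level with conditional probability at least $p_s$. Then Theorem 3.2 holds with the same $\kappa$, and with parameters that also depend on $k$.

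To see this, let $\mathrm{Propose}$ add the Swiss winner to the pool. By monotonicity, if any of the $n$ candidates raises the level, a best one does. Replace $\mathrm{Match}$ by a round robin on the union of its two arguments, with matches of length $K_j+\lceil\log(2k^2)/(2\gamma^2)\rceil$, and keep the $k$ solutions with the most match wins.

With probability at least $1-e^{-2\gamma^2K_j}$, none of these matches errs. In that case strictly better solutions have strictly more wins, so the output's level is at least that of both arguments. This is the only property of $\mathrm{Match}$ used in the failure bound of Appendix B.2. The extra cost per proposal does not depend on $n$, so it is absorbed when $n$ is chosen in Appendix B.4.

## B Proofs of main theorems

### B.1 Preliminaries

**Matches.** By the Azuma–Hoeffding inequality, a match of length $K$ between unequal levels returns the lower one with conditional probability at most $e^{-2\gamma^2K}$.

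**Uniform variables.** Suppose that an event has conditional probability $\alpha$ given the past. With a fresh uniform variable $U'$, set $U=\alpha U'$ on the event and $U=\alpha+(1-\alpha)U'$ off it. Then $U$ is uniform and independent of the past, and almost surely the event occurs whenever $U\le\alpha$. Applied to successive events, this construction gives i.i.d. uniform variables.

**The score.** Let $b=\mathbb E_{1/2}\sqrt{L_1}<1$. Markov's inequality gives
$$\mathbb P_{1/2}(\tau_a>t)\le\mathbb P_{1/2}(L_t>a)\le a^{-1/2}b^t,\qquad m_a\le\frac{a^{-1/2}}{1-b}.\tag{3}$$
Since $L_t$ is the likelihood ratio of $\mathbb P_q$ to $\mathbb P_{1/2}$ on the first $t$ games,
$$1-\rho_a=\mathbb E_{1/2}L_{\tau_a}\le a.\tag{4}$$
In particular, $0<\kappa\le1$.

**Geometric sums.** Suppose that all $p_s\le\theta^4$, where $0<\theta\le1/2$. Let $E_s$ be i.i.d. standard exponential variables, and put $W=\sum_sE_s/p_s$. Realize the geometric sums jointly as
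$$G(r)=\sum_s\Big\lceil\frac{E_s}{-\log(1-r_s)}\Big\rceil,$$
and write $G=G(p_0,\dots,p_{S-1})$. Then
$$(1-\theta^4)W\le G\le S+W,\qquad \mathbb P(S>\theta^3W)\le e\theta.\tag{5}$$
The first part follows from $x\le-\log(1-x)\le x/(1-x)$. For the second, the event implies $\sum_sE_s<\theta S$. This has probability at most $\min\{1,(\theta S)^S/S!\}\le\min\{1,(e\theta)^S\}\le e\theta$.

### B.2 Proof of Theorem 2.2

View the recursion as a complete binary tree of height $J$. Call a node *active* if its subtree contains one of the first $N$ leaves. Exactly the active nodes play a match.

**Cost.** Height $j$ has at most $2^{J-j}\le2N2^{-j}$ active nodes. Since $\gamma\le1/2$,
$$\sum_{j\ge0}2^{-j}K_j\le2+\frac{\pi^2/12+\log(32/\eta)}{\gamma^2}\le\frac{\log(128/\eta)}{\gamma^2}.$$
This proves the bound on comparisons.

**Coupling.** Let $u_j=2^j/(j+1)^2$. A match at height $j$ errs with conditional probability at most $\epsilon_j=\eta2^{-j-4}e^{-u_j}$. The order of matches and proposals is fixed. Appendix B.1 therefore provides the following mutually independent objects.

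- Each active node at height $j$ is *marked* with probability $\epsilon_j$. At an unmarked node, the match returns a solution whose level is the larger of the two. Inactive nodes are unmarked.
- Each active leaf $i$ has a uniform variable $U_i$. If its input has level $s\in\{0,\dots,S-1\}$ and $U_i\le r_s$, its proposal has a higher level.

Define $\Phi_i(s)=s+1$ if $s<S$ and $U_i\le r_s$, and $\Phi_i(s)=s$ otherwise. For a list $\mathcal I$ of leaves, let $\Phi_{\mathcal I}$ apply these maps in order.

Assign a list $\mathcal I(v)$ to each unmarked node $v$. An active leaf lists itself. An active internal node with two unmarked children concatenates their lists. Every other unmarked node has the empty list.

*Claim: if $v$ is unmarked and its input has level at least $s\ge0$, then its output has level at least $\Phi_{\mathcal I(v)}(s)$.*

The output of an unmarked node is at least as good as its input, which settles the case of an empty list. At an active leaf, the claim is immediate if the input level exceeds $s$, and it follows from the property of $U_i$ if the level equals $s$. In the remaining case, apply the claim inductively to the two children in turn. The final match cannot lower the resulting level. This proves the claim.

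**Wasted proposals.** Let $X=\sum_{v\text{ marked}}2^{j(v)+1}$, where $j(v)$ is the height of $v$. If $X\le\eta N$, the root is unmarked. An active leaf is then missing from the root's list only if it lies under the parent of a marked node. That list therefore has length at least $N-X\ge(1-\eta)N$.

The list depends only on the marks. Given the marks, its maps drive a chain that moves from $s$ to $s+1$ with probability $r_s$ at each step. By the claim,
$$\mathbb P(\text{failure})\le F_r((1-\eta)N)+\mathbb P(X>\eta N).$$

Take $\lambda=1/(2(J+1)^2)$, so that $\lambda2^{j+1}\le u_j$ for $j\le J$. Independence and the inequality $e^x-1\le xe^x$ give
$$\log\mathbb Ee^{\lambda X}\le\sum_{j=0}^J2^{J-j}\epsilon_j\,\lambda2^{j+1}e^{u_j}\le\frac{\lambda2^{J+1}\eta}8\le\frac{\lambda\eta N}2.$$
Hence $\mathbb P(X>\eta N)\le e^{-\lambda\eta N/2}$, as required. ∎

### B.3 Proof of Theorem 3.1

**Cost.** Let $n_t(w)$ count the active candidates with $w$ wins after $t$ rounds. Then
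$$n_{t+1}(w)\le\mathbf 1\{L(w,t+1-w)>a\}\,\frac{n_t(w)+n_t(w-1)}2.$$
By induction,
$$n_t(w)\le n\,\mathbb P_{1/2}(\tau_a>t,\ w\text{ wins in }t\text{ games}).$$
The rounds therefore use at most $\frac n2\sum_{t\ge0}\mathbb P_{1/2}(\tau_a>t)=nm_a/2$ comparisons.

By (3), no candidate is active after $O(\log n)$ rounds. Round $t$ has at most $t$ groups, so there are $O(\log^2n)$ finalists, and their matches cost $O(\log^3n)$. There is at least one finalist: undefeated candidates are never eliminated, and their number halves until it is odd.

**Success.** Put a tag on a candidate of the highest level. Whenever the tagged candidate meets another of that level, pass the tag to the winner. The two had the same record, so the tag's record gains a win. Against any other opponent, it gains a win with conditional probability at least $q$.

By Appendix B.1, the tag's wins dominate an i.i.d. Bernoulli($q$) sequence. For a fixed number of games, the score is nondecreasing in the number of wins. The tag therefore reaches the finalists with probability at least $\rho_a$. Given the finalists, a union bound shows that none of their matches errs with probability at least $1-1/n$. ∎

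### B.4 Proofs of Theorem 3.2 and Proposition 3.3

**Theorem 3.2.** Choose $a$ with $\rho_a/(1+m_a/2)\ge\kappa-\varepsilon/2$. Choose $\eta$ with $(1-\eta)^5(\kappa-\varepsilon/2)\ge\kappa-\varepsilon$. By Theorems 2.2 and 3.1, $N$ proposals and their checkpoints cost at most $Nc_n$, where
$$c_n=n(1+m_a/2)+O(\log^3n)+2\gamma^{-2}\log(128/\eta).$$
Fix $n\ge2/\eta$ large enough that $c_n\le n(1+m_a/2)/(1-\eta)$. Use $N=\lfloor T/c_n\rfloor$ proposals, returning $y_0$ if $N=0$.

Put $R=(1-\eta)\rho_an$ and $\bar p=\theta^4\le\eta/(2n)$, with $\theta$ to be chosen last. Theorem 2.2 applies with
$$r_s=(1-1/n)\,\rho_a\big(1-(1-p_s)^n\big)\ge Rp_s .$$
There are $T_0$ and $c>0$ such that, for $T\ge T_0$, the exponential term in Theorem 2.2 is at most $e^{-cT/\log^2T}\le\varepsilon/2$, and
$$R\lfloor(1-\eta)N\rfloor\ge(1-\eta)^4(\kappa-\varepsilon/2)T.\tag{6}$$
For $S=1$, we have $F_r((1-\eta)N)\le\exp(-Rp\lfloor(1-\eta)N\rfloor)$, which gives (1).

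For general $S$ and small enough $\theta$, (5) shows that outside an event of probability $e\theta\le\varepsilon/2$,
$$G(r)\le S+\frac WR\le\frac{\theta^3+1/R}{1-\theta^4}\,G\le\frac{G}{(1-\eta)R}.$$
Together with (6), this gives $F_r((1-\eta)N)\le F((\kappa-\varepsilon)T)+\varepsilon/2$. The theorem follows for $T\ge T_0$. For $T<T_0$, decrease $\theta$ until $(1-\bar p)^{T_0}\ge1-\varepsilon$. Then $F((\kappa-\varepsilon)T)\ge1-\varepsilon$, and the bound is trivial. ∎

**Proposition 3.3.** If $q=1$, then $\tau_a$ is the time of the first loss, so $\rho_a=1$ and $m_a=2$.

If $q<1$, Wald's identity gives $Im_a/2=\mathbb E_{1/2}[-\log L_{\tau_a}]$. Using $-\log x\ge1-x$, equation (4), and $L_{\tau_a}\ge a(1-2\gamma)$, we get
$$\rho_a\le Im_a/2\le\log(1/a)-\log(1-2\gamma).$$
Since $1-a\le\rho_a\le1$, it follows that
$$\frac{I(1-a)}{I+\log(1/a)-\log(1-2\gamma)}\le\kappa\le\frac I{1+I}.$$
Take $a=e^{-\sqrt\gamma}$ and use $I=4\gamma^2+O(\gamma^4)$. ∎

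### B.5 Proof of Theorem 4.1

We first build a potential that one call can raise by at most $\kappa$ in expectation. For $x\ge0$, define
$$V(x)=\inf_\tau\mathbb E_{1/2}\big[xL_\tau+\kappa\tau/2\big],$$
where $\tau\ge0$ ranges over stopping times of finite mean.

**Lemma B.1.** *There is a constant $C=C(q)$ such that $0\le V(x)\le\min\{x,C\sqrt x\}$. Moreover,*
$$V(1)\ge1-\kappa,\qquad V(x)\le\frac\kappa2+\frac{V(2qx)+V((2-2q)x)}2.\tag{7}$$

*Proof.* Taking $\tau=0$ gives $V(x)\le x$. For $x>1$, take $\tau=\tau_{1/x}$. Then (3) gives $V(x)\le1+\kappa\sqrt x/(2(1-b))$. This proves the first statement.

Conditioning on the first game shows that $V(x)$ is the minimum of $x$ and the right side of the second inequality in (7). That inequality therefore holds, with equality whenever $V(x)<x$. It also follows that $V(x)=x$ for $x\le\kappa/2$.

As an infimum of affine functions, $V$ is concave. Also $V(0)=0$, and $V(x)<x$ for large $x$. Hence $\{x:V(x)=x\}=[0,a]$ for some $0<a<\infty$. If $a\ge1$, then $V(1)=1$. Otherwise,
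$$V(L_{t\wedge\tau_a})+\kappa(t\wedge\tau_a)/2$$
is a nonnegative martingale under $\mathbb P_{1/2}$. Fatou's lemma, (4) and the definition of $\kappa$ give
$$V(1)\ge1-\rho_a+\kappa m_a/2\ge1-\kappa.\qquad∎$$

Next we bound the speed of a single improvement. A *phase* with parameters $(s,p,\beta)$ is the following experiment.

- There are *old* solutions, whose levels are known and at most $s$.
- Each *new* candidate is independently *good* (level $s+1$) with probability $p$, and otherwise has level $s$.
- A generation call on a good candidate ends the phase with probability $\beta$. A generation call that does not end the phase creates a new candidate. We also allow calls on old solutions to create old solutions instead, independently of which candidates are good.
- In a comparison, the higher level wins with probability exactly $q$. Equal levels are decided by a fair coin.

**Lemma B.2.** *Let $0<\theta\le1/2$, $p\le\theta^4$ and $0\le\beta\le\theta^2$. Put $\kappa'=\kappa+(C^2+2)\theta$. Suppose that an algorithm makes at most $t$ calls and then names a solution. With probability at least*
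$$(1-\theta^2)\,e^{-\kappa'pt},$$
*the phase has not ended and the named solution is not good.*

*Proof.* Fix the algorithm's random bits. Let $\mathbb P_\circ$ be the law of its transcript when no candidate is good. A transcript $\omega$ determines:

- the number $k\le t$ of new candidates;
- the number $g_i$ of generation calls on candidate $i$;
- the score $\Lambda_i=L(w_i,l_i)$ of candidate $i$, counting only games against other new candidates and old solutions of level $s$.

The uncounted games have the same law whichever candidates are good.

*Step 1: a product lower bound.* Let $A\subseteq\{1,\dots,k\}$. The probability that the transcript is $\omega$, the good set is $A$, and the phase has not ended equals
$$\mathbb P_\circ(\omega)\,p^{|A|}(1-p)^{k-|A|}\,\Lambda_A\prod_{i\in A}(1-\beta)^{g_i}.$$
Here $\Lambda_A$ has one factor for each game between a member of $A$ and a solution of level $s$. The factor is $2q$ if the member won and $2-2q$ if it lost.

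The product $\prod_{i\in A}\Lambda_i$ has these same factors, together with a factor $4q(1-q)\le1$ for each game inside $A$. Thus $\Lambda_A\ge\prod_{i\in A}\Lambda_i$.

Put $M=1/\theta$ and
$$Z_i=\min\{V(\Lambda_i),M\}\,(1-\beta)^{g_i}\,\mathbf 1\{i\text{ is not named}\}.$$
Sum over $\omega$ and over the sets $A$ that omit the named solution. Since $V(x)\le x$, the probability in the lemma is at least
$$\mathbb E_\circ\prod_{i=1}^k(1-p+pZ_i)\ \ge\ \exp\Big(-p\,\mathbb E_\circ\sum_{i=1}^k(1-Z_i)-p^2M^2t\Big).\tag{8}$$
The last step uses Jensen's inequality and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$.

*Step 2: the potential.* Under $\mathbb P_\circ$, every counted game is fair. Track the sum $\sum_i(1-V(\Lambda_i))$ during the run. By (7), creating a candidate adds at most $\kappa$. Also by (7), a comparison adds at most $\kappa/2$ in conditional expectation for each of its two participants. Hence
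$$\mathbb E_\circ\sum_i(1-V(\Lambda_i))\le\kappa t .$$
Fair games preserve expected scores, so $\mathbb E_\circ\sum_i\Lambda_i=\mathbb E_\circ k\le t$.

*Step 3: the truncation.* We have $\min\{V,M\}\ge V-V^2/M$ and $V(x)^2\le C^2x$. Therefore
$$Z_i\ge V(\Lambda_i)-C^2\Lambda_i/M-M\beta g_i-M\,\mathbf 1\{i\text{ is named}\}.$$
Since $\sum_ig_i\le t$, the right side of (8) is at least
$$\exp\big(-pM-pt(\kappa+C^2/M+M\beta+pM^2)\big)\ge(1-\theta^2)e^{-\kappa'pt}.\qquad∎$$

**The hard instance.** Suppose that all $p_s\le\bar p=\theta^4$, and let $y_0$ have level $0$. Run phases $s=0,\dots,S-1$ in succession. Phase $s$ has parameters $(s,p_s,\theta^2)$, except that the last phase has $\beta=0$. Every generation call that does not end a phase creates a new candidate.

The call that ends phase $s$ returns a solution of level $s+2$ with probability $p_{s+1}/\theta^2\le\theta^2$, and of level $s+1$ otherwise. We call the first outcome a *head start* for phase $s+1$, and that solution acts as a good candidate in that phase.

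Assumption 2.1 holds during phase $s$. An input of level below $s$ is always improved. An input of level $s$ is improved with probability $p_s$. An input of level $s+1<S$ is improved with probability $\theta^2\cdot p_{s+1}/\theta^2=p_{s+1}$.

When $S=1$, the candidates are i.i.d., and Lemma B.2 with $\theta=p^{1/4}$ proves (2).

**Adding the phases.** Let $B_s$ be i.i.d. Bernoulli($1-2\theta^2$) variables, independent of the $E_s$. Put
$$f_s(t)=\mathbb P\Big(\sum_{j=s}^{S-1}\frac{B_jE_j}{\kappa'p_j}>t\Big).$$
We claim that an algorithm entering phase $s$ with $t$ calls left fails with probability at least $f_s(t)$. Here we condition on the whole history, including all levels, just before the head start is drawn.

With probability at least $1-\theta^2$ there is no head start. All existing solutions are then old, and Lemma B.2 applies. This proves the claim for $s=S-1$.

For $s<S-1$, let $D$ count the calls in phase $s$, including the call that ends it. Set $D=\infty$ if the phase never ends. Apply Lemma B.2 to the algorithm stopped after at most $\lfloor x\rfloor$ calls and naming an old solution. This gives
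$$\mathbb P(D>x)\ge(1-2\theta^2)e^{-\kappa'p_sx}\qquad(x\ge0).$$
Thus $D$ stochastically dominates $B_sE_s/(\kappa'p_s)$. If $D=\infty$, no correct solution is ever generated. By backward induction, the failure probability is at least $\mathbb Ef_{s+1}(t-D)$, where $f_{s+1}(-\infty)=1$. Since $f_{s+1}$ is nonincreasing, this is at least $f_s(t)$, which proves the claim.

Finally, Markov's inequality, applied conditionally on the $E_s$, gives
$$\mathbb P\Big(\sum_s(1-B_s)E_s/p_s>\theta W\Big)\le2\theta.$$
Combine this with (5). Outside an event of probability $5\theta$,
$$\sum_s\frac{B_sE_s}{p_s}\ge(1-\theta)W\ge\frac{1-\theta}{1+\theta}\,G.$$
Therefore
$$\delta^*(T)\ge f_0(T)\ge F\Big(\frac{1+\theta}{1-\theta}\,\kappa'T\Big)-5\theta.$$
Choosing $\theta$ small in terms of $q$ and $\varepsilon$ completes the proof. ∎

**Remark B.3 (memoryless generators).** Use levels $0,\dots,2S-1$ with improvement probabilities $p_0,\theta^2,p_1,\theta^2,\dots,p_{S-1}$. On level $2s$, let $\mathrm{Gen}$ return level $2s+1$ with probability $p_s$, and level $2s$ otherwise. On level $2s+1$, let it return level $2s+2$ with probability $\theta^2$ if that level exists, and otherwise act as on level $2s$.

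Start phase $s$ when level $2s$ first appears, and treat the children of lower-level solutions as old. This is a phase with base level $2s$, and there are no head starts. The argument above therefore applies.

The extra levels add to the verifier's time a variable of mean at most $S\theta^{-2}$. By Markov's inequality and (5), this variable is at most $\sqrt\theta\,W$ except with probability $\sqrt\theta+e\theta$. For small $\theta$, the bound of Theorem 4.1 thus holds for this memoryless instance, measured against its own verifier benchmark.

### B.6 Proof of Corollary 4.2

**(a)** The lower bound follows from (2), because $\delta\le1/2$. For the upper bound, fix $0<\varepsilon<\kappa/2$ and take
$$T=\Big\lceil\frac{\log(1/\delta)}{(\kappa-2\varepsilon)p}\Big\rceil.$$
The first term of (1) is at most $\delta^{1+\varepsilon}\le2^{-\varepsilon}\delta$. Since $\log T=O(\log(1/p))$, the second term is at most $\delta^{c'/(p\log^2(1/p))}$ for some $c'>0$. This is $o(\delta)$, uniformly in $\delta$. The failure probability is thus at most $\delta$ for small $p$, and $\varepsilon$ was arbitrary.

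**(b)** By dominated convergence,
$$\mathbb Ee^{-tp}=\int_0^\infty e^{-x}\,\mathbb P(p\le x/t)\,dx\sim A\,\Gamma(\alpha+1)\,t^{-\alpha}.$$
Fix $\varepsilon$ and a sufficiently small $\bar p$. A problem with $p>\bar p$ also satisfies Assumption 2.1 with $\bar p$ in place of $p$. By (1), such problems contribute $o(T^{-\alpha})$ to the failure probability of the combined algorithm. For $p\le\bar p$, average (1) and (2) using the display above, and then let $\varepsilon,\bar p\to0$. The combined algorithm does not use $p$, which gives the last assertion. ∎
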